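# Knowing How Stays Easy: Tight Bounds for Satisfiability with Regular Patterns and Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for Wang's logic of 'knowing how' over linear plans was first placed in $\Sigma_2^P$, and was recently shown to be NP-complete. We extend the NP bound to every fixed finite family of modalities whose success criterion is a regular property of the execution tree of a plan, for instance any property definable in monadic second-order logic. The supply of actions is assumed to be infinite. The bound persists when the modalities that demand strong executability carry binary budgets for one resource. With two or more resources the problem is in $\Sigma_2^P$, and it is $\Sigma_2^P$-complete already for Wang's modality. Some of our NP-complete logics lack the finite model property, and a success criterion given by a one-counter automaton can make satisfiability undecidable.

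**Keywords:** Knowing How · Complexity · Satisfiability · Tree Automata.

## 1 Introduction

Logics of 'knowing how' describe what an agent is able to bring about. In Wang's logic [15,16], here called $\mathsf L_{\mathsf{Kh}}$, the formula $\mathsf{Kh}(\psi,\chi)$ asserts that some finite sequence of actions works from every $\psi$-state. Following conformant planning [13], a plan works if none of its executions gets stuck and all of them end in $\chi$-states.

Other success criteria are just as reasonable, and several have logics of their own. Li and Wang [9] constrain the states visited on the way. Li [8] lets an execution stop early, provided that it stops at a goal. Demri and Fervari [5] require executions to respect a budget. Automated planning also considers temporal goals that must hold on some, or on all, executions [11]. It is natural to ask how the cost of reasoning depends on the criterion.

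For model checking, the dependence is strong. The problem is PSpace-complete for $\mathsf L_{\mathsf{Kh}}$. With budgets it is ExpSpace-hard [5], and in fact Ackermann-complete [4]. For satisfiability, Areces, Cassano, Castro, Fervari and Saravia [2] proved that $\mathsf L_{\mathsf{Kh}}$ is in $\Sigma_2^P$. Areces, Barceló, Cassano, Castro, Demri and Fervari [1] then proved NP-completeness, by a translation into S5 that also gives models of polynomial size. Both proofs use the fact that each true $\mathsf{Kh}$-formula can be given a witness of at most one action. This already fails with intermediate constraints [9], and we know of no published tight bound for satisfiability in the logics of [5,8,9].

We treat these logics together. We call a success criterion a *pattern*, and we call it *regular* if a finite automaton can check it on the execution tree of a plan. Budgets may be placed on any pattern that forbids executions from getting stuck. For every fixed finite set of regular patterns, and with infinitely many action symbols as in [2], we prove the following.

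- Satisfiability is NP-complete without budgets, with binary budgets for one resource, and with unary budgets for any fixed number of resources (Thm. 1).
- With binary budgets for arbitrarily many resources it is in $\Sigma_2^P$ (Thm. 1). Wang's pattern with two resources is already $\Sigma_2^P$-hard (Thm. 2).

The NP-completeness theorem of [1] is the case of Wang's pattern without budgets. The general case cannot be obtained by guessing a small model, since some of the logics have satisfiable formulas with no finite model (Prop. 9). Regularity cannot be dropped either (Prop. 10).

Several ingredients come from earlier work. From [2] we take the reduction to unnested formulas and the use of a graph to record how witnesses compose. From [1] we take the idea of guessing polynomially many valuations in place of unsatisfiability tests. That prefixes of witnesses matter, and that intermediate states should remember their origin, is visible in the canonical model of [9]. A uniform bound for finitely many definable modalities has a precedent in temporal logic, due to Gastin and Kuske [7]. What we add is a characterization of satisfiability in which each witness is represented only by its *length*. For regular patterns, we then show that constant lengths suffice, and that valuations only need to be compared on three modal formulas at a time.

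Sec. 2 defines the logics. Sec. 3 builds the upper bound step by step, and Sec. 4 examines its limits. Sec. 5 closes with some open questions.

## 2 Knowing How Logic with Patterns and Budgets

Let $\mathsf{Prop}$ and $\mathsf{Act}$ be countably infinite sets of proposition symbols and action symbols. A *plan* is a word $\pi\in\mathsf{Act}^*$, and $\pi[1,t]$ is its prefix of length $t$. The number of resources is $r\ge0$. We write $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, and we add and compare vectors componentwise.

**Definition 1.** A *model* is a tuple $\mathfrak M=\langle S,(R_a)_{a\in\mathsf{Act}},V,c\rangle$, where $S\neq\emptyset$, $R_a\subseteq S\times S$, $V:\mathsf{Prop}\to2^S$, and $c$ gives a *cost* $c(s,a,s')\in\mathbb Z^r$ to each transition $(s,s')\in R_a$. A *run* of $\pi$ from $s$ is a path from $s$ labelled by a prefix of $\pi$. Its cost is the sum of the costs of its transitions.

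**Definition 2.** For $h\in\mathbb N$, an *$h$-tree over* a set $A$ is a rooted, unordered, $A$-labelled tree with no node at depth greater than $h$. The branching is arbitrary, and $h$ is part of the data. Nodes at depth $h$ are *final*. Leaves at smaller depth are *blocked*. The *execution tree* of $\pi$ from $s$ is the $|\pi|$-tree of all runs of $\pi$ from $s$, ordered by extension, each labelled with its last state.

Thus $\pi$ is strongly executable at $s$, in the sense of [15], iff its execution tree has no blocked node.

For a finite set $Y$, let $\mathcal M(Y)$ be the set of multisets $\mu:Y\to\mathbb N_\infty$. We also regard these as multisets over any superset of $Y$.

**Definition 3.** A *pattern* of arity $k\ge1$ is an isomorphism-closed class $P$ of trees over $\{0,1\}^k$. It is *strong* if none of its trees has a blocked node.

An *automaton* consists of a finite set $Q$, a set $F\subseteq Q$, and functions
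$$\iota:\{0,1\}^k\to Q,\qquad \delta:\{0,1\}^k\times\mathcal M(Q)\to Q .$$
A final node labelled $\lambda$ has *value* $\iota(\lambda)$. Any other node labelled $\lambda$ has value $\delta(\lambda,\mu)$, where $\mu$ counts its children of each value. The value of a tree is that of its root. A pattern is *regular* if, for some automaton, it consists of the trees with value in $F$.

**Definition 4.** For a set $\mathcal P$ of patterns, the language $\mathsf L(\mathcal P,r)$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\mathsf{Kh}^b_P(\varphi_1,\dots,\varphi_k),$$
where $p\in\mathsf{Prop}$, $P\in\mathcal P$ has arity $k$, and $b\in\mathbb N_\infty^r$. If $b$ has a finite entry, then $P$ is required to be strong. We call $\varphi_1$ the *precondition* and $b$ the *budget*. Budgets are written in binary unless stated otherwise, and are omitted when they have no finite entry.

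**Definition 5.** Truth sets $[\![\varphi]\!]\subseteq S$ are defined as usual for proposition symbols and connectives. A plan $\pi$ is a *witness* for $\mathsf{Kh}^b_P(\varphi_1,\dots,\varphi_k)$ if, for every $s\in[\![\varphi_1]\!]$:

- (W1) the execution tree of $\pi$ from $s$ belongs to $P$, once each state is replaced by the tuple of truth values of $\varphi_1,\dots,\varphi_k$ at that state; and
- (W2) every run of $\pi$ from $s$ has cost at most $b$.

The truth set of this formula is $S$ if it has a witness, and $\emptyset$ otherwise. A formula is *satisfiable* if its truth set is non-empty in some model.

**Example 1.** Wang's $\mathsf{Kh}(\psi,\chi)$ has the pattern "no node is blocked and all final nodes satisfy $\chi$". An automaton for it has $Q=\{0,1\}$, $F=\{1\}$, $\iota(\lambda)=\lambda_2$, and $\delta(\lambda,\mu)=1$ iff $\mu(0)=0<\mu(1)$. We write $\mathsf{Kh}^b$ for this modality with a budget. It is the budgeted modality of [5], with weights read as negated costs.

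Giving blocked nodes the value $\lambda_2$ instead yields "all leaves satisfy $\chi$". This is Li's weak modality [8].

The modality $\mathsf{Khm}(\psi,\theta,\chi)$ of [9] adds to Wang's pattern that every node that is neither final nor the root satisfies $\theta$. An automaton needs one more bit, recording whether the current node is final or satisfies $\theta$.

All three patterns are regular, and the first and third are strong.

Many more examples come from monadic second-order logic (MSO). View a tree as a structure with the child relation and with unary predicates for the root, the final nodes, and the $k$ bits of the label.

**Proposition 1.** *Every MSO-definable pattern is regular.*

*Proof.* We use a standard consequence of the composition method (see [12,14]). For each quantifier rank $d$ there are finitely many rank-$d$ types of trees. The type of a tree is determined by the predicates at its root and by how many immediate subtrees it has of each type, counted up to a finite threshold. Take $d$ to be the rank of the defining sentence, $Q$ the set of types, and $F$ the set of types containing the sentence. The stated fact supplies $\iota$ and $\delta$. ∎

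Def. 3 puts no restriction on $\delta$, so tests such as the majority condition $\mu(1)>\mu(0)$ are allowed as well.

## 3 An Upper Bound for the Satisfiability Problem of $\mathsf L(\mathcal P,r)$

In this section $\mathcal P$ is a fixed finite set of regular patterns, each with a fixed automaton. For upper bounds we may assume that it contains Wang's pattern. Let $k$ bound the arities, let $N$ bound the numbers of automaton states, and put $K=2^{N^2}$.

We first remove nesting. An *atom* is a formula $\mathsf{Kh}_P^b(\dots)$ with propositional arguments. Let $H$ be a set of modal subformulas of $\varphi$, that is, of subformulas whose main operator is a modality. For a subformula $\theta$, obtain $\theta^H$ by replacing each maximal modal subformula with $\top$ if it is in $H$, and with $\bot$ otherwise. For modal $\theta$, let $\theta^\flat$ be the atom obtained by applying this replacement to the arguments of $\theta$. With $\theta$ ranging over the modal subformulas of $\varphi$, put
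$$\varphi_H=\varphi^H\land\bigwedge_{\theta\in H}\theta^\flat\land\bigwedge_{\theta\notin H}\neg\theta^\flat .$$

**Proposition 2.** *A state of a model satisfies $\varphi$ iff it satisfies $\varphi_H$ for some $H$.*

*Proof.* ($\Rightarrow$) Modal formulas hold everywhere or nowhere. Let $H$ consist of the modal subformulas that hold.

($\Leftarrow$) By induction, $[\![\theta]\!]=[\![\theta^H]\!]$ for every subformula $\theta$. In the modal case, the induction hypothesis gives $[\![\theta]\!]=[\![\theta^\flat]\!]$, and $\varphi_H$ says that $\theta^\flat$ holds iff $\theta\in H$. ∎

Since $\varphi_H$ has polynomial size, we can concentrate on a formula
$$\Phi=\varphi_0\land\alpha_1\land\dots\land\alpha_n\land\neg\beta_1\land\dots\land\neg\beta_m,$$
where $\varphi_0$ is propositional and the $\alpha_i$ and $\beta_j$ are atoms. We call the $\beta_j$ the *negative* atoms. We also use the auxiliary atom $\alpha_0=\mathsf{Kh}^{\mathbf 0}(\bot,\bot)$, which is witnessed by every plan. It will stand for an action about which nothing is known.

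An atom $\gamma$ has precondition $\psi_\gamma$ and budget $b_\gamma$. We shorten the subscript $\alpha_i$ to $i$. A *valuation* is a truth assignment to the proposition symbols of $\Phi$. Its *profile* for $\gamma$ is the tuple of truth values it gives to the arguments of $\gamma$.

From now on, trees are labelled with valuations, and the automaton of an atom reads them through their profiles. A tree is *good for* $\gamma$ if its root falsifies $\psi_\gamma$ or the automaton of $\gamma$ accepts it. Otherwise it is *bad for* $\gamma$. So (W1) holds for a plan iff its execution trees from all states are good.

The next definition keeps only two things from a model: the valuations that occur, and the lengths of the witnesses. The agent may then chain prefixes of witnesses, and each witness may behave in any way that its atom permits.

**Definition 6.** A *sketch* $(T,\ell)$ consists of a non-empty set $T$ of valuations and numbers $\ell_0,\dots,\ell_n\in\mathbb N$ with $\ell_0=1$. Relative to a sketch:

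1. An *$\alpha_i$-tree* is an $\ell_i$-tree over $T$ that is good for $\alpha_i$.
2. A *segment* is a pair $(i,t)$ with $0\le i\le n$ and $1\le t\le\ell_i$.
3. A *scheme* is a finite word $\sigma$ of segments. Its length $\|\sigma\|$ and its cost $\operatorname{cost}(\sigma)$ are the sums of $t$ and of $b_i$, respectively, over its segments $(i,t)$.
4. The *outcomes* of $\sigma$ are $\|\sigma\|$-trees, defined recursively. Those of the empty scheme $\varepsilon$ are the $0$-trees over $T$. To obtain an outcome of $(i,t)\sigma$, take an $\alpha_i$-tree, delete its nodes of depth greater than $t$, and replace each node of depth $t$ by an outcome of $\sigma$ with the same root label.

**Definition 7.** A sketch is *compatible* with $\Phi$ if:

- (C1) some $v\in T$ satisfies $\varphi_0$;
- (C2) for all $i$ and all $v\in T$, some $\alpha_i$-tree has root label $v$; and
- (C3) for every negative atom $\beta$, every scheme of cost at most $b_\beta$ has an outcome that is bad for $\beta$.

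**Example 2.** Let $\alpha_1=\mathsf{Khm}(p,o,q)$, $\beta_1=\mathsf{Khm}(p,\bot,q)$ and $\beta_2=\mathsf{Khm}(p,\bot,o)$, and take a sketch satisfying (C2). If $\ell_1=0$, all outcomes of $\varepsilon$ are good for $\beta_1$. If $\ell_1=1$, all outcomes of $(1,1)$ are good for $\beta_1$. If $\ell_1\geq2$, all outcomes of $(1,1)$ are good for $\beta_2$. So no sketch is compatible. This reflects the axiom ONEKhm of [9], and shows why schemes must include proper prefixes of witnesses.

The next two propositions show that compatibility characterizes satisfiability.

**Proposition 3.** *If $\Phi$ is satisfiable, then it has a compatible sketch.*

*Proof.* Take a model of $\Phi$, and let $T$ be the set of valuations of its states. Choose a witness $\pi_i$ for each $\alpha_i$, with $\pi_0$ a single action, and put $\ell_i=|\pi_i|$. Every execution tree of $\pi_i$ is an $\alpha_i$-tree, so (C1) and (C2) hold.

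For a scheme $\sigma$, let $\pi_\sigma$ be the plan obtained by replacing each segment $(i,t)$ with $\pi_i[1,t]$. By induction on $\sigma$, every execution tree of $\pi_\sigma$ is an outcome of $\sigma$.

Suppose that (C3) fails. Then, for some negative atom $\beta$, there is a scheme $\sigma$ with $\operatorname{cost}(\sigma)\le b_\beta$ whose outcomes are all good for $\beta$. We show that $\pi_\sigma$ witnesses $\beta$, which is a contradiction. Condition (W1) is immediate. So is (W2) if $b_\beta$ has no finite entry. We may therefore assume that the pattern of $\beta$ is strong.

Let $\sigma=\sigma'(i,t)\sigma''$. Consider a run that starts at a $\psi_\beta$-state $s$, is labelled by the whole of $\pi_{\sigma'}$, and ends at $s'$. We claim that $s'$ satisfies $\psi_i$.

If it does not, the one-node $\ell_i$-tree carrying the valuation of $s'$ is an $\alpha_i$-tree. Hence $(i,t)\sigma''$ has a one-node outcome with that label. In the execution tree of $\pi_\sigma$ from $s$, delete all proper descendants of the run under consideration. This replaces one outcome of $(i,t)\sigma''$, at depth $\|\sigma'\|$, by another with the same root label. So the result is still an outcome of $\sigma$. It has a blocked node and its root satisfies $\psi_\beta$, so it is bad for $\beta$. This proves the claim.

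Now split any run of $\pi_\sigma$ from a $\psi_\beta$-state at the segment boundaries. By the claim, the piece belonging to $(i,t)$ is a run of $\pi_i$ from a $\psi_i$-state, so it costs at most $b_i$. Budgets are non-negative, so the whole run costs at most $\operatorname{cost}(\sigma)\le b_\beta$. This is (W2). ∎

**Proposition 4.** *If $\Phi$ has a compatible sketch, then it is satisfiable. The model can be chosen so that costs are non-negative and depend only on the action.*

*Proof.* Choose distinct actions $a_{i,t}$ for $1\le i\le n$ and $1\le t\le\ell_i$, and let $\pi_i=a_{i,1}\cdots a_{i,\ell_i}$. Let $B\in\mathbb N$ exceed every finite budget entry in $\Phi$. The action $a_{i,1}$ costs $b_i$, with each $\infty$ replaced by $B$. All other actions cost $\mathbf 0$.

*Parsing plans.* Each plan $\pi\in\mathsf{Act}^*$ determines a scheme $\sigma(\pi)$, computed from left to right. If the unread part begins with some $a_{i,1}$, remove its longest prefix of the form $\pi_i[1,t]$ and record $(i,t)$. Otherwise remove one action, call it *stray*, and record $(0,1)$. By construction:

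($*$) A stray action is never of the form $a_{i,1}$. If it directly follows a segment $(i,t)$ with $i\geq1$ and $t<\ell_i$, then it is not $a_{i,t+1}$.

*Building the model.* To *attach* an $\alpha_i$-tree to a state $s$ whose valuation is its root label, identify the root with $s$ and add the other nodes as new states, with their labels as valuations. For $i\ge1$, the edges entering depth $t$ become $a_{i,t}$-transitions. For $i=0$, the action on the edges is specified separately. There are two stages.

1. For each negative atom $\beta$ and each plan $\pi$ with $\operatorname{cost}(\sigma(\pi))\le b_\beta$, use (C3) to choose an outcome $\tau_{\beta,\pi}$ of $\sigma(\pi)$ that is bad for $\beta$. By Def. 6, it is built from one $\alpha_i$-tree for each node at which a segment $(i,t)$ begins. Create a new state $s_{\beta,\pi}$ for its root. Going through the segments in order, attach these trees *in full* to the corresponding states, including their nodes below depth $t$. For a segment $(0,1)$, use the corresponding stray action of $\pi$. Each state receives at most one tree in this stage. Finally, add one more state, with a valuation given by (C1).
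2. Repeat the following for $\omega$ rounds. To each existing state, and for each $i\ge1$, attach an $\alpha_i$-tree unless one is already attached to that state. Such trees exist by (C2).

In the resulting model, the transitions leaving a state $s$ fall into the following groups:

- those of the tree that created $s$, which are labelled $a_{i,t+1}$ if $s$ was created at depth $t$ of an $\alpha_i$-tree with $1\le t<\ell_i$, and are absent otherwise;
- for each $i\geq1$ with $\ell_i\geq1$, the $a_{i,1}$-transitions of the unique $\alpha_i$-tree attached to $s$;
- those of at most one $\alpha_0$-tree attached to $s$, labelled by a stray action.

By ($*$), different groups have different labels. Hence the execution tree of $\pi_i$ from any state is exactly the $\alpha_i$-tree attached to that state. For the same reason, going segment by segment, the execution tree of $\pi$ from $s_{\beta,\pi}$ is exactly $\tau_{\beta,\pi}$.

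*The $\alpha_i$ hold.* For $i\ge1$, every execution tree of $\pi_i$ is good for $\alpha_i$, and every run of $\pi_i$ costs at most $b_i$. So $\pi_i$ is a witness.

*The negative atoms fail.* Let $\beta$ be a negative atom and $\pi$ any plan. If $\operatorname{cost}(\sigma(\pi))\le b_\beta$, then (W1) fails at $s_{\beta,\pi}$.

Otherwise $\operatorname{cost}(\sigma(\pi))$ exceeds a finite entry of $b_\beta$, so the pattern of $\beta$ is strong. The state $s_{\beta,\varepsilon}$ exists because $\varepsilon$ has cost $\mathbf 0$. It satisfies $\psi_\beta$ because it is the root of a bad tree. If (W1) holds for $\pi$ at this state, then some run from it is labelled by the whole of $\pi$. The occurrences of actions $a_{i,1}$ in $\pi$ correspond exactly to the segments $(i,t)$ of $\sigma(\pi)$ with $i\ge1$, and $b_0=\mathbf 0$. So, in the exceeded coordinate, the cost of this run either equals that of $\sigma(\pi)$ or is at least $B$. In both cases (W2) fails.

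Thus $\Phi$ holds at the state added for (C1). ∎

By Props. 2–4, the same formulas are satisfiable whether costs depend on transitions, on state–action pairs, or on actions alone, and whether or not they may be negative.

Condition (C3) ranges over infinitely many schemes and trees. We now use regularity to make it finite. Fix a sketch and a negative atom $\beta$. For an atom $\gamma$ with automaton $(Q_\gamma,\iota_\gamma,\delta_\gamma,F_\gamma)$, put $F_\gamma(v)=F_\gamma$ if $v$ satisfies $\psi_\gamma$, and $F_\gamma(v)=Q_\gamma$ otherwise. A tree with root label $v$ is good for $\gamma$ iff its $\gamma$-value is in $F_\gamma(v)$.

Let $D_i^h(v)$ be the set of $\alpha_i$-values of all $h$-trees over $T$ with root label $v$, and let $D_i^h=\bigcup_{v\in T}D_i^h(v)$. Then
$$D_i^0(v)=\{\iota_i(v)\},\qquad D_i^{h+1}(v)=\{\delta_i(v,\mu)\mid\mu\in\mathcal M(D_i^h)\}.\tag{1}$$
Condition (C2) says that $D_i^{\ell_i}(v)\cap F_i(v)\neq\emptyset$ for all $i$ and all $v\in T$.

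For a scheme $\sigma$, let
$$X_\sigma=\{(v,y)\mid\text{some outcome of }\sigma\text{ has root label }v\text{ and }\beta\text{-value }y\}.$$
Call $X\subseteq T\times Q_\beta$ *winning* if $y\in F_\beta(v)$ for all $(v,y)\in X$. Condition (C3) for $\beta$ says that no $X_\sigma$ with $\operatorname{cost}(\sigma)\le b_\beta$ is winning. To compute $X_\sigma$, we run the automata of $\alpha_i$ and $\beta$ side by side.

**Definition 8.** For $\mu\in\mathcal M(Q_i\times Q_\beta)$, let $\mu_1\in\mathcal M(Q_i)$ and $\mu_2\in\mathcal M(Q_\beta)$ be its marginals. For $X\subseteq T\times Q_\beta$ and $Y\subseteq Q_i\times Q_\beta$, define
$$\begin{aligned}
\operatorname{in}_{i,h}(X)&=\{(x,y)\mid x\in D_i^h(v)\text{ and }(v,y)\in X\text{ for some }v\in T\},\\
\operatorname{step}_i(v,Y)&=\{(\delta_i(v,\mu_1),\delta_\beta(v,\mu_2))\mid\mu\in\mathcal M(Y)\},\\
g_i(Y)&=\textstyle\bigcup_{v\in T}\operatorname{step}_i(v,Y),\\
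\operatorname{out}_i(Y)&=\{(v,y)\mid v\in T\text{ and }(x,y)\in\operatorname{step}_i(v,Y)\text{ for some }x\in F_i(v)\}.
\end{aligned}$$

None of these operators depends on $\ell$.

**Proposition 5.** *We have $X_\varepsilon=\{(v,\iota_\beta(v))\mid v\in T\}$ and*
$$X_{(i,t)\sigma}=\operatorname{out}_i\big(g_i^{\,t-1}(\operatorname{in}_{i,\ell_i-t}(X_\sigma))\big).\tag{2}$$

*Proof.* The first equation is immediate. For $0\le e\le t$, call $(\tau,\tau')$ an *$e$-pair* if $\tau$ is an $(\ell_i-t+e)$-tree over $T$, and $\tau'$ arises from $\tau$ by deleting the nodes below depth $e$ and replacing each node of depth $e$ with an outcome of $\sigma$ that has the same root label. The *value* of the pair consists of the $\alpha_i$-value of $\tau$ and the $\beta$-value of $\tau'$. Let $Y_e$ be the set of values of $e$-pairs.

A $0$-pair is an $(\ell_i-t)$-tree together with an outcome of $\sigma$ with the same root label. So $Y_0=\operatorname{in}_{i,\ell_i-t}(X_\sigma)$.

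An $(e+1)$-pair amounts to a root label $v\in T$ and an arbitrary, possibly empty, family of $e$-pairs, one for each child. The root is final in neither tree. The multisets of values of such families are exactly the members of $\mathcal M(Y_e)$. Therefore the values of the $(e+1)$-pairs with root label $v$ form the set $\operatorname{step}_i(v,Y_e)$, and $Y_{e+1}=g_i(Y_e)$.

The outcomes of $(i,t)\sigma$ are the second components of those $t$-pairs whose first component is good for $\alpha_i$. Hence $X_{(i,t)\sigma}=\operatorname{out}_i(Y_{t-1})$. ∎

We use (2) to shrink sketches, starting with the lengths. When a witness is shortened, the behaviour of all its prefixes has to be accounted for at once.

**Proposition 6.** *If $\Phi$ has a compatible sketch, then it has one with $\ell_i<K!+2K+2$ for all $i$.*

*Proof.* A function $f$ from a set of at most $K$ elements to itself satisfies $f^{h+K!}=f^h$ for $h\ge K$. Indeed, every orbit enters a cycle within $K$ steps, and the length of the cycle divides $K!$. Apply this to $g_i$, and to the map on subsets of $Q_i$ that takes $D_i^h$ to $D_i^{h+1}$ according to (1). For every negative atom we obtain
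$$g_i^{\,t-1+K!}=g_i^{\,t-1}\ \text{ if }t>K,\qquad D_i^{h+K!}(v)=D_i^h(v)\ \text{ if }h>K.\tag{3}$$

Suppose that $\ell_i\ge K!+2K+2$ in a compatible sketch, and replace $\ell_i$ by $\ell_i'=\ell_i-K!$. Condition (C1) is unaffected, and (C2) is preserved by (3). For (C3), match each segment $(i,t)$ of the new sketch with a segment $(i,t^*)$ of the old one.

- If $t>K$, let $t^*=t+K!$. Then $\ell_i-t^*=\ell'_i-t$, and $g_i^{\,t^*-1}=g_i^{\,t-1}$ by (3).
- If $t\le K$, let $t^*=t$. Then $\ell_i'-t>K$, so $\operatorname{in}_{i,\ell_i-t}=\operatorname{in}_{i,\ell'_i-t}$ by (3).

Segments of other atoms are matched with themselves. Matched segments have the same cost and induce the same map in (2). So for each scheme of the new sketch there is a scheme of the old one with the same cost and the same set $X_\sigma$. Thus (C3) is preserved. Repeating this step gives the bound. ∎

Next we shrink $T$. The point is that each valuation in (2) is inspected by at most three atoms: the negative atom, and the atoms of the two segments that meet at that node.

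**Proposition 7.** *If $(T,\ell)$ is compatible, then so is $(T',\ell)$ for some $T'\subseteq T$ with $|T'|\le1+8^k(n+m+1)^3$.*

*Proof.* Put into $T'$ one valuation from $T$ that satisfies $\varphi_0$. For each triple of atoms among $\alpha_0,\dots,\alpha_n,\beta_1,\dots,\beta_m$, repetitions allowed, and each triple of profiles for them that some member of $T$ has, add one such member. This gives the size bound and (C1). We mark with a prime the objects defined from $T'$.

By (1), $D_i^h(v)$ depends on $v$ only through its profile for $\alpha_i$. Induction on $h$ then gives $D_i'^{\,h}(v)=D_i^h(v)$ for $v\in T'$, and $D_i'^{\,h}=D_i^h$. This proves (C2).

Fix a negative atom $\beta$. The set $\operatorname{step}_i(v,Y)$ does not depend on $T$, and it depends on $v$ only through its profiles for $\alpha_i$ and $\beta$. So $g_i'=g_i$ and $\operatorname{out}'_i(Y)=\operatorname{out}_i(Y)\cap(T'\times Q_\beta)$. Moreover, by Prop. 5:

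($\dagger$) For fixed $\sigma$ and $y$, whether $v\in T$ satisfies $(v,y)\in X_\sigma$ depends only on the profiles of $v$ for $\beta$ and for the atom of the first segment of $\sigma$, if there is one.

We prove $X'_\sigma=X_\sigma\cap(T'\times Q_\beta)$ by induction on $\sigma$. The case of $\varepsilon$ is clear. Assume the equation for $\sigma$. By ($\dagger$), whether $v$ contributes a given pair $(x,y)$ to $\operatorname{in}_{i,h}(X_\sigma)$ depends on at most three profiles of $v$. Some member of $T'$ has the same three profiles. Hence $\operatorname{in}'_{i,h}(X'_\sigma)=\operatorname{in}_{i,h}(X_\sigma)$, and (2) gives the equation for $(i,t)\sigma$.

Finally, suppose that $X_\sigma$ is not winning, so that it contains a pair $(v,y)$ with $y\notin F_\beta(v)$. By ($\dagger$), it contains such a pair with $v\in T'$. So $X'_\sigma$ is not winning either, which proves (C3). ∎

It remains to check (C3) efficiently. Define a weighted directed multigraph $G_\beta$ as follows. Its vertices are $X_\varepsilon$ and all sets $\operatorname{out}_i(Y)$ with $0\le i\le n$ and $Y\subseteq Q_i\times Q_\beta$. For each vertex $X$ and each segment $(i,t)$, there is an edge of weight $b_i$ from $X$ to $\operatorname{out}_i(g_i^{\,t-1}(\operatorname{in}_{i,\ell_i-t}(X)))$.

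**Proposition 8.** *Condition (C3) fails for $\beta$ iff $G_\beta$ has a path of weight at most $b_\beta$ from $X_\varepsilon$ to a winning vertex. For sketches within the bounds of Props. 6 and 7, one can check (C1) and (C2) and construct $G_\beta$ in polynomial time.*

*Proof.* By Prop. 5, reading a scheme $\sigma$ from right to left traces a path of weight $\operatorname{cost}(\sigma)$ from $X_\varepsilon$ to $X_\sigma$. Every path from $X_\varepsilon$ arises in this way. This proves the first claim.

The sets $\{\delta_i(v,\mu)\mid\mu\in\mathcal M(D)\}$ and $\operatorname{step}_i(v,Y)$ are determined by the automata involved, the profiles of $v$, and $D$ or $Y$. They therefore form a finite table that depends only on $\mathcal P$, and we build this table into the algorithm. The graph has at most $1+(n+1)K$ vertices, the $\ell_i$ are bounded by a constant, and $T$ has polynomial size. So (1) and Def. 8 can be evaluated in polynomial time. ∎

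> **Algorithm 1.** Satisfiability of a formula $\varphi$ of $\mathsf L(\mathcal P,r)$.
>
> 1. Guess a set $H$ of modal subformulas of $\varphi$, and let $\Phi=\varphi_H$.
> 2. Guess a sketch within the bounds of Props. 6 and 7.
> 3. Reject if (C1) or (C2) fails.
> 4. For each negative atom $\beta$, construct $G_\beta$. Reject if it has a path of weight at most $b_\beta$ from $X_\varepsilon$ to a winning vertex.
> 5. Accept.

**Theorem 1.** *Let $\mathcal P$ be a fixed finite set of regular patterns. The satisfiability problem for $\mathsf L(\mathcal P,r)$, in which finite budgets occur only on strong patterns, is:*

1. *NP-complete for $r\le1$, with budgets in binary;*
2. *NP-complete for every fixed $r$, with budgets in unary;*
3. *in $\Sigma_2^P$ with budgets in binary, even when $r$ is part of the input.*

*Proof.* By Props. 2–4 and 6–8, Alg. 1 has an accepting computation iff $\varphi$ is satisfiable. Its guesses have polynomial size, and everything except the path test in line 4 takes polynomial time. In that test, the coordinates where $b_\beta$ is $\infty$ can be ignored.

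In case 1, the test is a reachability problem, or a shortest-path problem with non-negative weights. In case 2, it is reachability in the product of $G_\beta$ with counters for the finite coordinates, each bounded by the corresponding entry of $b_\beta$. This product has polynomial size. In both cases the test takes polynomial time, so satisfiability is in NP. It is NP-hard because the language contains propositional logic.

In case 3, it suffices to consider simple paths, since weights are non-negative. So the test is one query to an NP oracle, and satisfiability is in $\mathsf{NP}^{\mathsf{NP}}=\Sigma_2^P$. ∎

**Corollary 1.** *Satisfiability is NP-complete for knowing how with intermediate constraints [9], with weak plans [8], and with binary budgets for one resource [5]. The same holds for the logic that combines these modalities with any fixed finite set of unbudgeted MSO-definable ones.*

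*Proof.* Apply Thm. 1, using Ex. 1 and Prop. 1. ∎

## 4 The Limits of the Upper Bound

We first show that the third bound in Thm. 1 is attained. The reduction adapts the classical encoding of number partitioning into paths with two weights (see [6]).

**Theorem 2.** *Let $\mathcal P$ be a fixed finite set of regular patterns that contains Wang's pattern, and fix $r\ge2$. With budgets in binary, satisfiability for $\mathsf L(\mathcal P,r)$ is $\Sigma_2^P$-complete.*

*Proof.* Membership follows from Thm. 1. For hardness it suffices to take $r=2$, since further coordinates can be set to zero.

The following problem, *generalized subset sum*, is $\Sigma_2^P$-complete [3]. Given integers $u_1,\dots,u_n,z$ in binary and an index $e\le n$, decide whether
$$\exists x_1,\dots,x_e\in\{0,1\}\ \ \forall x_{e+1},\dots,x_n\in\{0,1\}:\quad\textstyle\sum_i x_iu_i\neq z .$$
By complementing variables and shifting $z$, we may assume that all $u_i\geq0$. Let $U=\sum_iu_i$. We may also assume $0\le z\le U$, since otherwise the instance is trivially positive. Put
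$$\theta_i^1=\mathsf{Kh}^{(u_i,0)}(p_{i-1},p_i),\qquad\theta_i^0=\mathsf{Kh}^{(0,u_i)}(p_{i-1},p_i),$$
$$\varphi=\bigwedge_{i\le e}(\theta_i^0\lor\theta_i^1)\land\bigwedge_{i>e}(\theta_i^0\land\theta_i^1)\land\neg\mathsf{Kh}^{(z,U-z)}(p_0,p_n).$$

Suppose that $\varphi$ holds in some model. For $i\le e$, choose $x_i$ such that $\theta_i^{x_i}$ holds. For any choice of the remaining $x_i$, all the $\theta_i^{x_i}$ hold. Concatenating their witnesses gives a witness for $\mathsf{Kh}^{(w,U-w)}(p_0,p_n)$, where $w=\sum_ix_iu_i$. Hence $w\ne z$, and the instance is positive.

Conversely, let $x_1,\dots,x_e$ show that the instance is positive. Take states $0,\dots,n$, with $p_i$ true only at $i$. For each formula $\theta_i^x$ with $i>e$ or $x=x_i$, introduce a separate action. Its only transition goes from $i-1$ to $i$, and costs exactly the budget of $\theta_i^x$. There are no other transitions. The first two groups of conjuncts of $\varphi$ hold. Every path from $0$ to $n$ has cost $(w,U-w)$ for some $w\neq z$, which is not bounded by $(z,U-z)$. So the last conjunct holds too. ∎

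The model built in Prop. 4 is infinite in general. In contrast with $\mathsf L_{\mathsf{Kh}}$, this cannot be avoided.

**Proposition 9.** *There is a set $\mathcal P$ of two first-order definable patterns such that $\mathsf L(\mathcal P,0)$ has a satisfiable formula with no finite model.*

*Proof.* Think of $p$ as predicting the next truth value of $q$. Let $\mathsf{Err}(\psi,p,q)$ have the pattern "some node has a child at which the value of $q$ differs from the node's own value of $p$". Consider
$$\mathsf{Khm}(\top,\bot,q)\land\mathsf{Khm}(\top,\bot,\neg q)\land\neg\mathsf{Err}(\top,p,q).$$

For a model, take all infinite bit sequences $z_0z_1\cdots$, with $q$ true iff $z_0=1$ and $p$ true iff $z_1=1$. For $d\in\{0,1\}$, the action $a_d$ leads from $z_0z_1z_2\cdots$ to $d\,z_2z_3\cdots$. Other actions have no transitions. The first two conjuncts hold. Given a plan, let $a_{w_1}\cdots a_{w_h}$ be its longest prefix over $\{a_0,a_1\}$. Its execution tree from $0w_1\cdots w_h00\cdots$ contains no wrong prediction. So the third conjunct holds.

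Now take any model of the formula. The witnesses of the first two conjuncts have length at most one. Both $q$ and $\neg q$ hold somewhere, so neither witness is empty. Thus there are actions $a_1$ and $a_0$, executable everywhere, that lead only to $q$-states and only to $\neg q$-states, respectively.

For each $w\in\{0,1\}^h$, the third conjunct gives a state $s_w$ from which $a_{w_1}\cdots a_{w_h}$ meets no wrong prediction. Suppose that $w$ and $w'$ first differ at position $e+1$, and that $s_w=s_{w'}$. At any state reached by their common first $e$ actions, the value of $p$ would be both $w_{e+1}$ and $w'_{e+1}$. So the $s_w$ are distinct, and the model has at least $2^h$ states for every $h$. ∎

Finally, a small step beyond regular patterns already loses decidability.

**Proposition 10.** *There is a language $W$, recognized by a deterministic one-counter automaton, with the following property. Let $\mathcal P$ consist of the pattern of $\mathsf{Khm}$ and the pattern "no node is blocked and every branch spells a word of $W$". Then satisfiability for $\mathsf L(\mathcal P,0)$ is undecidable.*

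*Proof.* Present a two-counter machine as a finite directed graph without self-loops, with distinct vertices $\mathit{start}$ and $\mathit{halt}$. Each other vertex carries at most one of six operations: increment, decrement (allowed only at a positive value), or test for zero, on counter 1 or on counter 2. A path is *legal* if its operations can be performed in order from the counter values $(0,0)$. It is undecidable whether there is a legal path from $\mathit{start}$ to $\mathit{halt}$ [10].

Letters of $W$ have nine bits: a precondition, a flag, a halting bit, and one bit per operation. The flag of the first letter selects a counter. A word is in $W$ if its last letter has the halting bit, each letter shows at most one operation on the selected counter, and these operations can be performed in order from $0$. A deterministic one-counter automaton can check this.

Write $\mathsf{Kh}_W$ for the corresponding modality. Let $\mathsf A\theta$ abbreviate $\mathsf{Khm}(\neg\theta,\top,\bot)$, which says that $\theta$ holds everywhere. Given a machine, take a symbol $p_u$ for each vertex $u$, and one more symbol $f$. For $1\le e\le6$, let $o_e$ be the disjunction of the $p_u$ such that $u$ carries the $e$-th operation. Consider
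$$\bigwedge_{u\ne u'}\mathsf A\neg(p_u\land p_{u'})\land\bigwedge_{u\to u'}\mathsf{Khm}(p_u,\bot,p_{u'})\land\neg\mathsf{Kh}_W(p_{\mathit{start}},f,p_{\mathit{halt}},o_1,\dots,o_6).$$

Suppose that there is a legal path from $\mathit{start}$ to $\mathit{halt}$, and take a model of the first two groups of conjuncts. If $p_{\mathit{start}}$ holds nowhere, the $\mathsf{Kh}_W$-atom is vacuously true. Otherwise, by induction along the path, each $p_u$ on it holds somewhere, and the witness for each of its edges is a single action. The concatenation of these actions is strongly executable from every $p_{\mathit{start}}$-state, and all its branches show exactly the operations of the path. So it witnesses the $\mathsf{Kh}_W$-atom. Hence the formula is unsatisfiable.

Suppose that there is no such path. Take states $(u,d)$ with $d\in\{0,1\}$, where $p_u$ holds exactly at $(u,0)$ and $(u,1)$, and $f$ holds iff $d=1$. For each edge $u\to u'$, introduce a separate action leading from $(u,d)$ to $(u',d)$ for both values of $d$. The first two groups of conjuncts hold. A witness for the $\mathsf{Kh}_W$-atom would trace one path from $\mathit{start}$ to $\mathit{halt}$. Its two initial states check the two counters, so this path would be legal. Hence there is no witness, and the formula is satisfiable. ∎

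## 5 Final Remarks

The NP bound for knowing how over linear plans does not depend on Wang's particular success criterion, nor on the existence of small models. It holds for every fixed finite set of regular criteria, because satisfiability is determined by the lengths of the witnesses and by polynomially many valuations. With binary budgets on strong patterns, Wang's among them, the complexity rises from NP-complete to $\Sigma_2^P$-complete at the second resource. So the $\Sigma_2^P$ bound of [2] extends to all these logics, and with two resources it is tight.

Several questions remain. Our constants grow quickly with the size of the automata, and we have not determined the complexity when patterns are part of the input. Our treatment of costs uses strong executability, so it does not cover budgets on weak plans. Finally, Prop. 9 shows that finite satisfiability is a different problem for general regular patterns, and we do not know whether it is always decidable.

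## References

1. Areces, C., Barceló, P., Cassano, V., Castro, P.F., Demri, S., Fervari, R.: Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819 (2026)
2. Areces, C., Cassano, V., Castro, P.F., Fervari, R., Saravia, A.R.: How easy it is to know how: An upper bound for the satisfiability problem. In: JELIA 2023. Complete version: arXiv:2309.17094 (2023)
3. Berman, P., Karpinski, M., Larmore, L.L., Plandowski, W., Rytter, W.: On the complexity of pattern matching for highly compressed two-dimensional texts. Journal of Computer and System Sciences **65**(2), 332–350 (2002)
4. Demri, S., Doyen, L., Fervari, R.: Knowing-how reasoning with budgets recasted: Universal reachability problem on VASS. Authors' version, lsv.ens-paris-saclay.fr/~doyen/papers
5. Demri, S., Fervari, R.: Model-checking for ability-based logics with constrained plans. In: AAAI 2023, pp. 6305–6312 (2023)
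6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
7. Gastin, P., Kuske, D.: Satisfiability and model checking for MSO-definable temporal logics are in PSPACE. In: CONCUR 2003. LNCS, Springer (2003)
8. Li, Y.: Stopping means achieving: A weaker logic of knowing how. Studies in Logic **9**(4), 34–54 (2017)
9. Li, Y., Wang, Y.: Achieving while maintaining: A logic of knowing how with intermediate constraints. In: ICLA 2017, pp. 154–167. LNCS, Springer (2017)
10. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
11. Pistore, M., Vardi, M.Y.: The planning spectrum – one, two, three, infinity. Journal of Artificial Intelligence Research **30**, 101–132 (2007)
12. Shelah, S.: The monadic theory of order. Annals of Mathematics **102**, 379–419 (1975)
13. Smith, D.E., Weld, D.S.: Conformant Graphplan. In: AAAI/IAAI 1998, pp. 889–896 (1998)
14. Walukiewicz, I.: Monadic second-order logic on tree-like structures. Theoretical Computer Science **275**, 311–346 (2002)
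15. Wang, Y.: A logic of knowing how. In: LORI 2015, pp. 392–405. LNCS, Springer (2015)
16. Wang, Y.: A logic of goal-directed knowing how. Synthese **195**(10), 4419–4439 (2018)
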